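# The price of exact truthfulness with forward-looking experts: Minimax regret under bandit and full-information feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with selfish experts, each of $K$ experts chooses its reports in order to be selected by the learner later on. When experts care only about the next round, exact truthfulness is compatible with the classical regret rates, even under bandit feedback. For experts who look further ahead, existing exactly truthful no-regret algorithms assume that each expert believes the rounds to be independent. We drop this assumption and determine the minimax regret for experts who discount the future.

Suppose that the learner knows a set $D\subseteq[0,1]$ containing every expert's discount factor, and let $H=\sum_{\delta\in D}1/(1-\delta)$. The minimax regret of exactly truthful algorithms over $T$ rounds is
$$\Theta\big(\min\{T,\ \sqrt{KT}+\sqrt{HT\ln K}\}\big)$$
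under bandit feedback, and $\Theta(\min\{T,\sqrt{HT\ln K}\})$ under full information. The horizons of all possible discount factors add up, so any interval of possible discount factors forces linear regret. The lower bound holds even for beliefs whose dependence on the past is arbitrarily weak. In contrast, tolerating misreports of size $1/T$ allows regret $\tilde O(\sqrt{KT})$ whenever the discount factors are bounded away from one.

## 1 Introduction

In prediction with expert advice, a learner repeatedly selects one of $K$ experts and is charged the loss of that expert's forecast. Roughgarden and Schrijvers (2017) introduced a strategic version, in which experts may misreport their beliefs to improve their reputation. Freeman et al. (2020) identified reputation with the probability of being selected, which leads to the following protocol.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The learner draws an expert $I_t$ from a distribution $\pi_t$.
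> 2. Expert $i$ has a belief $b_{i,t}\in[0,1]$ about the outcome and, if asked, reports $r_{i,t}\in[0,1]$. Under *bandit feedback* only $I_t$ is asked. Under *full information* all experts are asked.
> 3. The outcome $y_t\in\{0,1\}$ is revealed. The learner loses $\ell_{t,I_t}$, where $\ell_{t,i}=(r_{i,t}-y_t)^2$.
>
> After round $T$, the learner makes a final draw $I_{T+1}\sim\pi_{T+1}$.

The learner competes with the expert whose *beliefs* are best. It therefore wants an algorithm that is *truthful*, meaning that honest reporting is optimal for every expert.

For myopic experts, who care only about the next draw, Freeman et al. gave the truthful bandit algorithm WSU-UX with regret $O(T^{2/3})$. Mortazavi, Lin and Mehta (2024) proved that WSU-UX cannot do better. They asked whether reputation-seeking experts make the bandit problem strictly harder. Zimmert and Marinov (2024) showed that myopic experts do not, by giving a truthful algorithm with regret $O(\sqrt{KT})$.

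A reputation, however, matters for more than one round. Komiyama, Mehta and Mortazavi (2025) obtained exactly truthful no-regret algorithms for non-myopic experts under *belief independence*. This assumption says that, in each expert's opinion, past rounds carry no information about future rounds. It excludes every forecaster who learns from the outcomes.

**Main question.** How much regret does exact truthfulness cost when experts value the future and learn from the past?

**Contribution.** We answer this question up to universal constants for discounting experts. Let $D\subseteq[0,1]$ be the nonempty set of discount factors that the learner considers possible, and define its *total horizon*
$$H=H(D)=\sum_{\delta\in D}\frac1{1-\delta}\in[1,\infty].$$

**Theorem 1.** *For all $K\ge2$, $T\ge1$ and $D$, the minimax belief regret of $D$-truthful algorithms is*
$$\Theta\big(\min\{T,\ \sqrt{KT}+\sqrt{HT\ln K}\}\big)\quad\text{under bandit feedback},$$
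$$\Theta\big(\min\{T,\ \sqrt{HT\ln K}\}\big)\quad\text{under full information}.$$
*The constants are universal, and the upper bounds are attained by strictly truthful algorithms.*

The theorem and its proof have four consequences.

- **When truthfulness has a price.** For $K\ll T$, the truthful bandit problem is harder than the classical one exactly when $H\ln K\gg K$. Under full information, regret is multiplied by $\sqrt H$ until it reaches order $T$.
- **Uncertainty about patience is costly.** For fixed $K$ and $D$, sublinear regret is possible if and only if $D$ is finite and $1\notin D$. Even $D=[0,0.01]$ forces linear regret. If instead each expert has its own *known* discount factor, the upper bound depends only on the largest one (Theorem 12).
- **Belief independence is fragile.** The lower bound persists if truthfulness is required only of experts whose forecasts vary by at most $\varepsilon$ with the past. Its constant does not depend on $\varepsilon>0$ (Theorem 5).
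- **Exactness matters.** For $D=[0,1/2]$, exact truthfulness forces regret $\Omega(T)$. Truthfulness up to $1/T$ permits regret $\tilde O(\sqrt{KT})$ (Theorem 13).

## 2 Model and preliminaries

### 2.1 Problem setting

The learner knows $K$, $T$ and $D$, and may use any measurable randomized algorithm. As in earlier work, regret is evaluated on beliefs and outcomes that are fixed in advance.

**Definition 2.** The *belief regret* is
$$\mathbb E[\mathcal R_T]=\mathbb E\sum_{t=1}^T\ell_{t,I_t}-\min_{i\in[K]}\sum_{t=1}^T(b_{i,t}-y_t)^2 .$$
For a truthful algorithm, it is evaluated at $r_{i,t}=b_{i,t}$.

In round $t$, an expert $i$ with discount factor $\delta$ maximizes its expectation of
$$U_{i,t}^\delta=\sum_{u=t+1}^{T+1}\delta^{\,u-t-1}\,\mathbf 1[I_u=i].$$
We use $0^0=1$, so $\delta=0$ describes a myopic expert.

The expectation is taken under the expert's *belief model*. This is any joint law of the triples $(b_{i,t},y_t,r_{-i,t})_{t\le T}$ such that
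$$\Pr(y_t=1\mid b_{i,t}\text{ and all earlier triples})=b_{i,t}.$$
Here $r_{-i,t}$ lists what the other experts would report if asked. The triples are independent of the learner's random bits and are unaffected by expert $i$'s reports. This is a sequential version of the beliefs in the robust incentive compatibility of Witkowski et al. (2023). Belief independence is the case of deterministic $b_{i,t}$ and independent triples.

A *strategy* chooses $r_{i,t}$ from the history, which consists of $b_{i,t}$, the earlier triples, the expert's earlier reports and $I_1,\dots,I_t$.

**Definition 3.** An algorithm is *$D$-truthful* if the following holds for every expert $i$, every $\delta\in D$ and every belief model. At almost every history at which $i$ is asked to report, say in round $t$, reporting truthfully from then on maximizes the conditional expectation of $U^\delta_{i,t}$. The algorithm is *strictly* $D$-truthful if every continuation with $r_{i,t}\ne b_{i,t}$ is strictly worse.

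The lower bound needs only a small class of beliefs. A belief model is *$\varepsilon$-independent* if the other experts' reports are deterministic and each $b_{i,t}$ is a function of $y_{<t}$ with values in an interval of length at most $\varepsilon$.

### 2.2 Motivation for discounting and dependent beliefs

Consider an agency that hires one forecaster each week for a fixed fee. A forecaster values the discounted sum of its future fees. Its discount factor may reflect an interest rate, or its chance of staying in business.

Suppose the forecaster thinks that rain this week signals a season it predicts well, in which it will be a serious contender. A good score is then worth more to it if it rains, so it wants to overstate the probability of rain. This incentive is absent for myopic experts and under belief independence.

### 2.3 Preliminaries

For finite $D$, let $V_D$ be the real linear span of the sequences $(\delta^k)_{k\ge0}$, $\delta\in D$. This space has dimension $|D|$ and is closed under left shifts. Comparing dimensions shows that the generating functions $\sum_kv_kz^k$ of its elements are exactly the functions
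$$\frac{p(z)}{\prod_{\delta\in D}(1-\delta z)},\qquad p\text{ a real polynomial with }\deg p<|D|.\tag{1}$$
The total horizon enters both of our bounds through the following estimate for a Blaschke product.

**Lemma 4.** *Let $D\subset[0,1)$ be finite and nonempty. Put $\rho=1+\frac1{2H}$ and $B(z)=\prod_{\delta\in D}\frac{z-\delta}{1-\delta z}$. Then $B$ has no pole in $|z|\le\rho$, $|B|=1$ on $|z|=1$, and $|B|\le3$ on $|z|=\rho$. Moreover, $\rho^H\ge3/2$.*

*Proof.* Let $x_\delta=1/(2H(1-\delta))$, so that $\sum_\delta x_\delta=1/2$. Then $\rho-\delta=(1-\delta)(1+x_\delta)$ and $1-\delta\rho\ge(1-\delta)(1-x_\delta)>0$, which excludes poles. The identity
$$\Big|\frac{z-\delta}{1-\delta z}\Big|^2=1+\frac{(|z|^2-1)(1-\delta^2)}{|1-\delta z|^2}$$
shows that each factor has modulus one on $|z|=1$, and that on $|z|=\rho$ its modulus is largest at $z=\rho$. There it is at most $(1+x_\delta)/(1-x_\delta)\le3^{2x_\delta}$, by convexity of $\ln\frac{1+x}{1-x}$ on $[0,1/2]$. Multiplying gives $|B|\le3$. The last statement is Bernoulli's inequality. ∎

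### 2.4 Existing results

The known bounds for exactly truthful bandit algorithms compare with ours as follows.

| Source | Experts | Beliefs | Regret |
|---|---|---|---|
| Freeman et al. (2020) | myopic | arbitrary | $O(T^{2/3}(K\ln K)^{1/3})$ |
| Mortazavi et al. (2024) | myopic | arbitrary | $\Omega(T^{2/3})$ for WSU-UX |
| Zimmert and Marinov (2024) | myopic | arbitrary | $O(\sqrt{KT})$ |
| Komiyama et al. (2025) | any time preference | independent | $\tilde O(T^{2/3}K^{1/3})$ |
| Theorem 1 | discount factor in $D$ | arbitrary | $\Theta(\min\{T,\sqrt{KT}+\sqrt{HT\ln K}\})$ |

Komiyama et al. also obtain $\tilde O(\sqrt{KT})$ regret under full information. We do not address the optimal rates under belief independence. Frongillo et al. (2021) obtain full-information regret $O(\sqrt{T\ln K})$ for non-myopic experts with approximate truthfulness and independent events. Frongillo et al. (2023) extend approximate truthfulness to one-shot competitions with limited correlation.

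Outside forecasting, Amin et al. (2013) prove a regret lower bound of the order of a strategic buyer's horizon in repeated pricing. Haghtalab et al. (2022) delay feedback to make discounting agents respond almost myopically, and Theorem 13 uses their device.

Several other tools come from earlier work.

- Lemma 6 builds on the representations of proper scoring rules by Savage (1971) and Schervish (1989). It is related to the additive structure of local scoring rules (Dawid, Lauritzen and Parry, 2012).
- Our use of contour integrals of Blaschke products adapts a technique of Newman (1976).
- Our regularizer is the one that Zimmert and Seldin (2020) use for delayed bandits.
- Our additive normalization is that of Kilgour and Gerchak (2004).
- Trading present against future rewards while keeping a promised utility is a standard idea in dynamic contracts (Spear and Srivastava, 1987).

## 3 Regret lower bound for truthful algorithms

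**Theorem 5.** *There is a universal $c>0$ with the following property. Let $\varepsilon>0$, and consider an algorithm, under either type of feedback, that is $D$-truthful for all $\varepsilon$-independent belief models. Then for some beliefs and outcomes,*
$$\mathbb E[\mathcal R_T]\ge c\min\{T,\sqrt{HT\ln K}\}.$$

Setting $y_t=0$ and $b_{i,t}=\sqrt{\ell_{t,i}}$ realizes any sequence of losses in $[0,1]$. Hence the classical bandit lower bound $\frac1{20}\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, Theorem 5.1) also applies. Together with Theorem 5, it gives the lower bounds in Theorem 1.

### 3.1 What truthfulness forces

A *forecasting rule* $b=(b_t(y_{<t}))_{t\le n}$ with values in $(0,1)$ defines a law $P_b$ on $\{0,1\}^n$. Write $b(y)$ for its $n$ forecasts along the path $y$. For a box $J=J_1\times\dots\times J_n$ of open subintervals of $(0,1)$, call $b$ a *$J$-rule* if each $b_t$ takes values in $J_t$.

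A function $F:(0,1)^n\times\{0,1\}^n\to\mathbb R$ is *proper on $J$* if
$$\mathbb E_{y\sim P_b}F(b(y),y)\ge\mathbb E_{y\sim P_b}F(b'(y),y)\quad\text{for all $J$-rules }b,b'.$$

**Lemma 6 (Additivity).** *Suppose that $F$ is proper on every box with sides of length at most $\varepsilon$. Then there is a countable set $C$ such that, for every $y$, the function $F(\cdot,y)$ is a sum of functions of single coordinates on $((0,1)\setminus C)^n$.*

No continuity of $F$ is assumed. The proof is in Section 4.1.

To apply the lemma, fix an expert $i$ and the reports of all the others. For sequences $r$ of reports of $i$ and $y$ of outcomes, let $p_{t,i}(r,y)$ be the probability, over the learner's random bits, that $I_t=i$. It depends only on the rounds before $t$. For $\delta\in D\setminus\{0\}$, put
$$F^\delta(r,y)=\sum_{t=1}^{T+1}\delta^t\,p_{t,i}(r,y).\tag{2}$$

Under the hypothesis of Theorem 5, $F^\delta$ is proper on every box with sides at most $\varepsilon$. Indeed, all strategies act identically until the first round $t$ in which $i$ is asked to report. The part of $\sum_u\delta^u\mathbf 1[I_u=i]$ still undetermined at that point is a positive multiple of $U^\delta_{i,t}$.

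Thus the effect of one report on an expert's discounted number of selections cannot depend on that expert's other reports. The learner must be equally sensitive to a hopeless expert and to a promising one.

### 3.2 High-level proof

We use losses that fluctuate slowly and predictably, with the fluctuations built from pulses in $V_D$. Throughout, $v_k=0$ for $k<0$.

**Claim 1 (Long pulses).** *If $D\neq\{0\}$, there are a finite $D'\subseteq D\setminus\{0\}$, a sequence $v\in V_{D'}$, rounds $\tau_1,\dots,\tau_M\in[T]$ and $w>0$ such that*
$$\sum_{e=1}^M|v_{t-\tau_e}|\le1\ \ \text{for all }t,\qquad w_e:=\sum_{t=1}^Tv_{t-\tau_e}\ge w\ \ \text{for all }e,$$
*and $w\min\{M,\sqrt{M\ln K}\}\ge c_1\min\{T,\sqrt{HT\ln K}\}$ for a universal $c_1>0$.*

**Definition 7 (Random loss sequence).** For each $i<K$, independently draw a uniform type $\theta_i\in\{0,1\}$ and uniform signs $\xi_{1,i},\dots,\xi_{M,i}$. For $t\le T+1$, set
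$$h_{t,i}=\sum_{e=1}^M\xi_{e,i}v_{t-\tau_e}\in[-1,1],\qquad \mu_{t,i}=\frac14+\frac{\theta_i}2-\frac{h_{t,i}}4\in[0,1].$$
Set $\mu_{t,K}=1/4$. Given these means, draw independent $Z_{t,i}\sim\mathrm{Bern}(\mu_{t,i})$. Also draw independent $\omega_i$, uniform on $(0,1)$. With $\zeta=1/(2T)$, let
$$y_t=0,\qquad \ell_{t,i}=(1-\zeta)Z_{t,i}+\zeta\omega_i,\qquad b_{i,t}=\sqrt{\ell_{t,i}}.$$

The variables $\omega_i$ serve only to avoid the countable set in Lemma 6. The next claim holds because whatever the learner gains by following the fluctuations of good experts ($\theta_i=0$), it loses by selecting bad ones ($\theta_i=1$).

**Claim 2 (No gain from fluctuations).** *Every algorithm as in Theorem 5 has $\mathbb E\sum_{t\le T}Z_{t,I_t}\ge T/4-1$.*

**Claim 3 (Advantage of the best expert).** *There is a universal $c_2>0$ such that, for all $M\geq 1$ and all weights $w_e\ge w>0$,*
$$\mathbb E\max\Big(\{0\}\cup\Big\{\sum_{e=1}^Mw_e\xi_{e,i}:\ i<K,\ \theta_i=0\Big\}\Big)\ge c_2\,w\min\{M,\sqrt{M\ln K}\}.$$

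### 3.3 Proof of Theorem 5

Let $R$ be the algorithm's worst-case regret. First give each expert $i<K$ the losses $(1-\xi_{t,i})/2$, with independent uniform signs, and give expert $K$ the loss $1/2$. Every learner has expected loss $T/2$. Claim 3 with $M=T$ and $w_e=1$ gives
$$R\ge\frac{c_2}2\min\{T,\sqrt{T\ln K}\}.$$
This settles the case $D=\{0\}$. It also shows that $R$ is always at least a positive universal constant.

For $D\ne\{0\}$, use Definition 7. We have $\mathbb E\min_i\sum_{t\le T}Z_{t,i}\le\mathbb E\min_i\sum_{t\le T}\mu_{t,i}$. By Claims 1 and 3, this is at most
$$\frac T4-\frac{c_1c_2}4\min\{T,\sqrt{HT\ln K}\}.$$
Replacing $Z$ by $\ell$ changes the regret by at most $2\zeta T=1$. Claim 2 therefore gives
$$R\ge\frac{c_1c_2}4\min\{T,\sqrt{HT\ln K}\}-2 .$$
Since $R$ is at least a universal constant, $R+2=O(R)$, and the theorem follows. ∎

## 4 Showing the claims

### 4.1 Proof of Lemma 6

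Fix a box $J$ on which $F$ is proper, and let $\Gamma(b)=\mathbb E_{y\sim P_b}F(b(y),y)$.

**Step 1: the expected score.** We show by induction on $n$ that there are convex functions $G_{y_{<t}}:J_t\to\mathbb R$ such that, for all $J$-rules $b$,
$$\Gamma(b)=\mathbb E_{y\sim P_b}\sum_{t=1}^nG_{y_{<t}}\big(b_t(y_{<t})\big).\tag{3}$$
For $n=1$, $\Gamma$ is a maximum of affine functions and hence convex.

For $n>1$, a rule consists of a first forecast and two continuation rules $b^0,b^1$, one for each value of $y_1$. Define
$$W_a(r,b^a)=\mathbb E_{y'\sim P_{b^a}}F\big((r,b^a(y')),(a,y')\big),\qquad a\in\{0,1\}.$$
For $r<r'$ in $J_1$, put
$$\Delta_1=W_1(r',b^1)-W_1(r,b^1),\qquad\Delta_0=W_0(r,b^0)-W_0(r',b^0).$$
A forecaster whose first belief is $r$ does not gain by reporting $r'$, and conversely. These two conditions read
$$\frac{1-r'}{r'}\Delta_0\le\Delta_1\le\frac{1-r}r\Delta_0 .\tag{4}$$
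They force $\Delta_0,\Delta_1\ge0$, so both functions $W_a(\cdot,b^a)$ are monotone. Summing (4) over ever finer partitions of $[r,r']$ gives the Riemann–Stieltjes identity
$$W_1(r',b^1)-W_1(r,b^1)=-\int_r^{r'}\frac{1-x}x\,dW_0(x,b^0).$$

The rules $b^0$ and $b^1$ can be chosen separately, and the right side does not involve $b^1$. So the increments of $W_1(\cdot,b^1)$ do not depend on $b^1$. Symmetrically, those of $W_0(\cdot,b^0)$ do not depend on $b^0$. Fixing $r_0\in J_1$, we can write
$$W_a(r,b^a)=S(r,a)+W_a(r_0,b^a).$$

The score $S$ is proper on $J_1$, so $G_\emptyset(r)=rS(r,1)+(1-r)S(r,0)$ is convex. The function $F((r_0,\cdot),(a,\cdot))$ is proper on $J_2\times\dots\times J_n$: take first forecast $r_0$ and deviate only after $y_1=a$. Its expected score is $W_a(r_0,\cdot)$. The induction hypothesis for $a=0,1$ now proves (3).

**Step 2: the realized score.** Let $C_J$ be the countable set of points at which some $G_{y_{<t}}$ is not differentiable. Take $r\in J$ with all coordinates outside $C_J$, and let $b$ be the constant rule $b_t\equiv r_t$. Define
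$$\tilde F(y)=\sum_{t=1}^n\Big(G_{y_{<t}}(r_t)+G'_{y_{<t}}(r_t)(y_t-r_t)\Big).$$
For every $J$-rule $b'$, both $\mathbb E_{P_{b'}}F(r,y)$ and $\mathbb E_{P_{b'}}\tilde F(y)$ are at most $\Gamma(b')$, with equality at $b'=b$. For the first expression this is properness. For the second it follows from (3) and convexity.

The map $b'\mapsto P_{b'}$ is a diffeomorphism from the $J$-rules onto an open subset of the interior of the probability simplex. By (3), $\Gamma$ is differentiable at $b$. We thus have two affine functions of the law that touch $\Gamma$ from below at a point of differentiability. They must agree on the whole simplex. Evaluating at its vertices gives $F(r,y)=\tilde F(y)$ for all $y$, and this is additive in $r$.

**Step 3: gluing.** Let $C$ be the union of the sets $C_J$ over all boxes with rational endpoints and sides at most $\varepsilon$. Fix $y$ and fix all but two coordinates of $r$, outside $C$. Consider the mixed second difference of $F$ over a rectangle in the two remaining coordinates, with endpoints outside $C$.

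By Step 2, it vanishes if both sides are shorter than $\varepsilon$. Any rectangle can be cut into such rectangles at points outside $C$, and mixed differences add. Hence all of them vanish. The increment of $F$ in one coordinate is therefore independent of the other coordinates, which proves additivity. ∎

### 4.2 Proof of Claim 1

Removing $0$ from $D$ at most halves $H$, so assume $0\notin D$.

**The case $H\le T/12$.** Here $D\subset(0,1)$ is finite, and we take $D'=D$. With $B$ and $\rho$ from Lemma 4, let $\tilde B(z)=zB(z)$ and
$$A=1+\sum_{\delta\in D}\frac{1+\delta}{1-\delta}\ge1+H.$$
Direct calculation gives $\tilde B(1)=1$, $(\ln\tilde B)'(1)=A$ and $(\ln\tilde B)''(1)=-A$. Hence $\tilde B''(1)=A^2-A$. Define
$$f(z)=\frac{\tilde B(z)-1-A(z-1)}{(z-1)^2}=\sum_{k\ge0}f_kz^k .$$
After multiplication by $\prod_\delta(1-\delta z)$, the numerator is a polynomial of degree at most $|D|+1$ with a double zero at $1$. So $f$ has the form (1), and $(f_k)\in V_D$. Also,
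$$\sum_kf_k=f(1)=\frac{A(A-1)}2\ge\frac{H^2}2 .$$

To bound $f_k$, apply Cauchy's formula on $|z|=\rho$. The function $(1+A(z-1))(z-1)^{-2}z^{-k-1}$ integrates to zero, since it has no pole on or outside this circle and is $O(|z|^{-2})$ at infinity. By Lemma 4,
$$|f_k|\le\frac{3\rho\cdot\rho^{-k}}{2\pi}\int_0^{2\pi}\frac{d\phi}{|\rho e^{\mathrm i\phi}-1|^2}=\frac{3\rho}{\rho^2-1}\,\rho^{-k}\le6H\rho^{-k}.$$

Set $v_k=f_k/(12H)$, so that $|v_k|\le\rho^{-k}/2$ and $\sum_kv_k\ge H/24$. Let $n_0=\lceil11H\rceil\le12H$. Then $\rho^{n_0}\ge(3/2)^{11}>72$, and
$$\sum_{k\ge n_0}|v_k|\le\frac{2H+1}{144}\le\frac H{48}.$$

Take $M=\lfloor T/n_0\rfloor\ge T/(24H)$ and $\tau_e=(e-1)n_0+1$. Then $\sum_e|v_{t-\tau_e}|\le\frac12\sum_{j\ge0}72^{-j}\le1$. Each $w_e$ is a partial sum of $v$ with at least $n_0$ terms, so $w_e\ge w:=H/48$. These values of $w$ and $M$ satisfy the last inequality of the claim.

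**The case $H>T/12$.** Suppose that some $\delta\in D$ has $1-\delta<24/T$. Take $D'=\{\delta\}$, $M=1$, $\tau_1=1$ and $v_k=\delta^k$. Since $\delta^k\ge1/2$ for $k\le T/48$, we can use $w=T/96$.

Otherwise every term of $H$ lies in $[1,T/24]$. Adding elements of $D$ one at a time produces a finite $D'$ with $T/24<H(D')\le T/12$, and we apply the first case to $D'$. Either way, $w\min\{M,\sqrt{M\ln K}\}=\Omega(T)$. ∎

### 4.3 Proof of Claim 2

Fix $i<K$. Condition on $\omega_i$ and on all the variables of the other experts, and drop the index $i$. Expert $i$ uses only the reports $\sqrt{\zeta\omega}$ and $\sqrt{1-\zeta+\zeta\omega}$.

Apply Lemma 6 to (2) for each $\delta\in D'$. The resulting countable sets do not depend on $\omega$, so almost surely both reports avoid them. An additive function of binary variables is affine. Hence each $F^\delta$ is an affine function of $(Z_1,\dots,Z_T)\in\{0,1\}^T$.

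Write $v_k=\sum_{\delta\in D'}\alpha_\delta\delta^k$ for $k\ge0$. For each $e$,
$$\sum_{t=1}^{T+1}v_{t-\tau_e}\,p_t=\sum_{\delta\in D'}\alpha_\delta\delta^{-\tau_e}F^\delta-\sum_{\delta\in D'}\alpha_\delta\sum_{t<\tau_e}\delta^{t-\tau_e}p_t .$$
Multiply by $\xi_e$ and take expectations given $\theta$.

The second term on the right contributes zero. It depends only on $Z_{<\tau_e}$, and $\xi_e$ is independent of $(\theta,Z_{<\tau_e})$. The first term is affine in $Z$, and
$$\mathbb E[\xi_eZ_t\mid\theta]=-v_{t-\tau_e}/4,$$
so its contribution does not depend on $\theta$.

Summing over $e$ shows that $\mathbb E[\sum_th_tp_t\mid\theta]$ is the same for both types. Since $|h_t|\le1$,
$$\mathbb E\sum_{t=1}^{T+1}h_tp_t=\mathbb E\Big[\sum_{t=1}^{T+1}h_tp_t\,\Big|\,\theta=1\Big]\le\mathbb E\Big[\sum_{t=1}^{T+1}p_t\,\Big|\,\theta=1\Big]=2\,\mathbb E\Big[\theta\sum_{t=1}^{T+1}p_t\Big].$$
By the definition of $\mu$, this says that $\mathbb E\sum_{t\le T+1}p_{t,i}(\mu_{t,i}-1/4)\ge0$. The same inequality is trivial for $i=K$.

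Now remove the conditioning and sum over $i$, to get $\mathbb E\sum_{t\le T+1}\sum_ip_{t,i}\mu_{t,i}\ge(T+1)/4$. Round $T+1$ contributes at most $1$. For $t\le T$, we have $\mathbb E\sum_ip_{t,i}\mu_{t,i}=\mathbb EZ_{t,I_t}$, because $p_{t,i}$ depends only on earlier reports. ∎

### 4.4 Proof of Claim 3

Let $m=\min\{M,\lceil\log_{11}K\rceil\}$, and split $[M]$ into $m$ groups, each of size at least $M/(2m)$. For a fixed expert, the sum $X$ of $w_e\xi_{e,i}$ over one group is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives
$$\Pr\Big(X\ge\frac w2\sqrt{M/(2m)}\Big)\ge\frac3{32}>\frac1{11}.$$
With probability at least $\frac12\,11^{-m}\ge1/(22K)$, this happens in all groups and $\theta_i=0$. By independence, it happens for some $i<K$ with probability at least $1-e^{-1/44}$. The maximum in the claim is then at least $w\sqrt{Mm/8}$, and it is always nonnegative. ∎

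## 5 A matching algorithm

**Theorem 8.** *For every $D$ there is a strictly $D$-truthful bandit algorithm with*
$$\mathbb E[\mathcal R_T]\le14\sqrt{KT}+60\sqrt{HT\ln K}.$$
*Under full information, the first term can be omitted.*

Regret never exceeds $T$, so this completes Theorem 1.

The algorithm computes target weights by mirror descent, once per epoch. It moves from one target to the next along a path that leaves every expert's discounted utility unchanged. For a single discount factor, an expert about to be promoted can pay for the promotion by first being selected less often. A small additive bonus then makes honesty strictly optimal.

### 5.1 Description

Given an epoch length $N$, set
$$\eta=\frac18\sqrt{\frac{\ln K}{NT}},\qquad\gamma=15\eta N,\qquad\kappa=\frac{\gamma^2}K .$$
Let $\beta=2\sqrt T$ under bandit feedback and $\beta=0$ under full information. We first treat the *non-trivial case* $\eta N\le1/90$, in which $\gamma\le1/6$.

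There are $M=\lfloor T/N\rfloor-1$ epochs, and epoch $e$ consists of the $N$ rounds starting at $\tau_e=(e-1)N+1$. Fewer than $2N$ of the $T$ rounds remain after the last epoch.

Deterministic *profiles* $s^{(e)}\in\mathbb R^{T+1}$, $e\in[M]$, are *admissible* if:

- $s^{(e)}_t=0$ before epoch $e$;
- $|s^{(e)}_t-1|\le3$ during epoch $e$;
- $s^{(e)}_t=\chi_t$ after epoch $e$, where $\chi_t\in[0,1]$ does not depend on $e$, and $\chi_t=1$ for $t\le MN$.

**Lemma 9 (Neutral profiles).** *Let $L\ge5H(D)$ be an integer and $N=2L$. There are admissible profiles, with $\chi_t=\min\{1,(T+2-t)/L\}$, such that*
$$\sum_{t=\tau_e}^{T+1}\delta^{\,t-\tau_e}s^{(e)}_t=0\qquad\text{for all }e\in[M]\text{ and }\delta\in D.\tag{5}$$

The proof is in Appendix A. Define the regularizer and its local step size by
$$\psi(x)=\frac{x\ln x-x}\eta-4\beta\sqrt x,\qquad a(x)=\frac1{x\psi''(x)}=\frac1{1/\eta+\beta/\sqrt x}.$$
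Under bandit feedback, the loss and reward estimates are
$$\hat\ell_{t,i}=\frac{\ell_{t,i}\mathbf 1[I_t=i]}{\pi_{t,i}},\qquad\hat g_{t,i}=\frac{(1-\ell_{t,i})\mathbf 1[I_t=i]}{\pi_{t,i}}.$$
Under full information, they are $\hat\ell_{t,i}=\ell_{t,i}$ and $\hat g_{t,i}=1-\ell_{t,i}$.

> **Algorithm 2.** Start with $q_1=(1/K,\dots,1/K)$, $d_1=0$ and $\hat g_0=0$.
>
> In each round $t\le T+1$, compute
> $$x_t=q_1+\sum_{e\in[M]:\,\tau_e\le t}s^{(e)}_td_e,\qquad z_t=(1-3\gamma)x_t+\kappa\hat g_{t-1},$$
> and draw $I_t$ from
> $$\pi_{t,i}=\frac1K+z_{t,i}-\frac1K\sum_jz_{t,j}.\tag{6}$$
> At the end of epoch $e$, let $\hat\Lambda_e$ be the sum of $\hat\ell_t$ over the epoch, and let $\tilde\Lambda_{e,i}=\min\{\hat\Lambda_{e,i},\,1/(7a(q_{e,i}))\}$. Define $q_{e+1}$ by
> $$\psi'(q_{e+1,i})=\psi'(q_{e,i})-\tilde\Lambda_{e,i}+\lambda_e,\tag{7}$$
> where $\lambda_e$ is the largest number in $[0,N]$ for which $\sum_iq_{e+1,i}\le1$. Set $d_{e+1}=q_{e+1}-q_e$.

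The update is well defined, because $\psi'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$ and $\lambda_e=0$ is feasible. The targets may sum to less than one. This allows the cap on $\lambda_e$, which prevents any weight from rising quickly.

The next two lemmas hold for all admissible profiles in the non-trivial case. They are proved in Appendix B.

**Lemma 10 (Validity).** *Every $\pi_t$ is a distribution with $\pi_{t,i}\ge\gamma/K$. For $t$ in epoch $e$,*
$$\pi_{t,i}\ge q_{e,i}/4\qquad\text{and}\qquad\langle\pi_t,\mathbf 1-\ell_t\rangle\ge\langle q_e,\mathbf 1-\ell_t\rangle-4\gamma .$$

**Lemma 11 (Regret).** *Let each $\ell_t\in[0,1]^K$ be determined before $I_t$ is drawn. Then for every $i$,*
$$\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\le14\sqrt{KT}+17\sqrt{NT\ln K}.$$
*Under full information, the first term can be omitted.*

### 5.2 Proof of Theorem 8

Suppose that $H<\infty$ and that $N=2\lceil5H\rceil\le12H$ falls in the non-trivial case. Run Algorithm 2 with the profiles of Lemma 9. Lemma 11 gives the regret bound, since $17\sqrt{12}<60$.

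For truthfulness, fix $\delta\in D$, a belief model, and a history at which expert $i$ is asked to report in round $t$. The expert maximizes the conditional expectation of $\sum_{u>t}\delta^{u-t-1}\pi_{u,i}$. By (6), $\pi_{u,i}$ is an affine function of $x_u$ and $\hat g_{u-1}$ with fixed coefficients. We treat these two parts separately.

First consider $\sum_{u>t}\delta^{u-t-1}x_u$. A step $d_e$ with $\tau_e\le t$ is already determined. A step with $\tau_e>t$ contributes
$$d_e\,\delta^{\tau_e-t-1}\sum_{u=\tau_e}^{T+1}\delta^{u-\tau_e}s^{(e)}_u=0$$
by (5), whatever value $d_e$ takes. So this part of the utility is the same on every continuation of the game.

Next consider the bonus. For $u>t$, the draw $I_u$ is conditionally independent of the triple of round $u$, given the past. Hence $\hat g_{u,j}$ has the same conditional expectation as $1-(r_{j,u}-y_u)^2$, where $r_{j,u}$ is the report that $j$ would make if asked. For $j\ne i$, this does not depend on expert $i$'s strategy, and neither does $\hat g_{t,j}$.

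For $j=i$ and $u\ge t$, the definition of a belief model gives, conditionally on the history,
$$\mathbb E\big[(r_{i,u}-y_u)^2-(b_{i,u}-y_u)^2\big]=\mathbb E\big[(r_{i,u}-b_{i,u})^2\big].$$
In round $t$, the expert's reward enters $\hat g_{t,i}$ with the known weight $1/\pi_{t,i}$ or $1$, which is at least one. Any strategy therefore falls short of truthful reporting by at least
$$\kappa\Big(1-\frac1K\Big)\Big((r_{i,t}-b_{i,t})^2+\sum_{u=t+1}^T\delta^{u-t}\,\mathbb E\big[(r_{i,u}-b_{i,u})^2\big]\Big).\tag{8}$$
This proves strict truthfulness.

In the remaining *trivial case*, $H=\infty$ or $\eta N>1/90$. The latter implies $17\sqrt{NT\ln K}>T$, so the regret bound holds automatically in both situations. Use (6) with $x_t\equiv q_1$, $\gamma=1/6$ and $\kappa=\gamma^2/K$. Inductively, $\kappa\|\hat g_{t-1}\|_1\le\gamma$ and $\pi_{t,i}\ge\gamma/K$, so the algorithm is valid. By (8), it is strictly truthful for every discount factor. ∎

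### 5.3 Two extensions

The horizons add because a single expert might have any discount factor in $D$. Known differences between experts do not accumulate in this way.

**Theorem 12.** *Suppose that expert $i$'s discount factor lies in a known set $D_i$. There is an algorithm that is strictly truthful for each expert $i$ and each $\delta\in D_i$, and that satisfies the bounds of Theorem 8 with $H=2\max_iH(D_i)$.*

A tiny tolerance for misreports also stops the horizons from adding.

**Theorem 13.** *Let $D=[0,\bar\delta]$ with $\bar\delta<1$, and let $\bar H=1/(1-\bar\delta)$. There is a bandit algorithm with the following two properties.*

1. *For all belief models and all $\delta\in D$, any continuation with $|r_{i,t}-b_{i,t}|>1/T$ is strictly worse than truthful reporting.*
2. *If all reports are within $1/T$ of the beliefs, the belief regret is $O\big(\sqrt{KT}+\sqrt{\bar HT\ln K\,\ln(KT)}\big)$.*

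Both theorems are proved in Appendix C.

## References

- K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 2012.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.
- R. Frongillo, M. Lladser, A. Thilagar and B. Waggoner. Forecasting competitions with correlated events. arXiv:2303.13793, 2023.
- N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
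- D. M. Kilgour and Y. Gerchak. Elicitation of probabilities using competitive scoring rules. *Decision Analysis*, 2004.
- J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- A. Mortazavi, J. Lin and N. Mehta. On the price of exact truthfulness in incentive-compatible online learning with bandit feedback: A regret lower bound for WSU-UX. arXiv:2404.05155, 2024.
- D. J. Newman. Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, 1976.
- T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. *NeurIPS*, 2017.
- L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.
- M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.
- S. Spear and S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.
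- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023.
- J. Zimmert and T. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## Appendix A Neutral profiles

*Proof of Lemma 9.* We first show that every $v\in V_D$ is controlled by its first $L$ entries. Let $f$ be its generating function. By (1), $f/B=p(z)/\prod_\delta(z-\delta)$ has all its poles in $|z|<1$ and vanishes at infinity. Its Laurent series on $|z|\ge1$ therefore contains only negative powers. So its mean square on $|z|=\rho$ is at most its mean square on $|z|=1$. Lemma 4 and Parseval's identity give
$$\sum_k\rho^{2k}v_k^2\le9\sum_kv_k^2 .$$

Since $\rho^{2L}\ge(3/2)^{10}>45$, the entries from $L$ onward carry at most a fifth of $\sum_k v_k^2$. Equivalently, $\sum_{k\ge L}v_k^2\le\frac14\sum_{k<L}v_k^2$. The same holds for every left shift of $v$. Thus each successive block of $L$ entries has at most half the Euclidean norm of the previous block. By Cauchy–Schwarz,
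$$\sum_{k\ge0}|v_k|\le2\sqrt L\,\Big(\sum_{k<L}v_k^2\Big)^{1/2}.$$

Fix an epoch, write $\tau=\tau_e$, and let $n=T+3-\tau-L\geq L$. By the last inequality, $v\mapsto\sum_{k<n}v_k$ is a linear functional of $(v_0,\dots,v_{L-1})$ with norm at most $2\sqrt L$. It is therefore represented by some $c\in\mathbb R^L$ with $\|c\|_2\le2\sqrt L$. In particular,
$$\|c\|_1\le2L,\qquad\sum_{k<L}c_k\delta^k=\sum_{k<n}\delta^k\quad\text{for all }\delta\in D.$$

Extend $c$ by zero and define
$$s^{(e)}_t=\frac1L\sum_{j=0}^{L-1}\Big(\mathbf 1[0\le t-\tau-j<n]-c_{t-\tau-j}\Big).$$
Each summand is supported in $[\tau,T+1]$ and has discounted sum zero for every $\delta\in D$. This gives (5).

The average of the terms involving $c$ vanishes outside epoch $e$ and has absolute value at most $\|c\|_1/L\le2$. The average of the indicators lies in $[0,1]$, and it equals $\chi_t$ after the epoch. Finally, $\chi_t=1$ for $t\le MN$, since $MN\le T-N$. So the profiles are admissible. ∎

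## Appendix B Regret analysis

Write $a_{e,i}=a(q_{e,i})\le\eta$. The function $u\mapsto\psi'(\exp u)$ is concave, with derivative $1/a(\exp u)\ge1/\eta$. Since $0\le\lambda_e\le N$ and $\tilde\Lambda_e\geq 0$, the update (7) implies
$$-\frac17\le-a_{e,i}\tilde\Lambda_{e,i}\le\ln\frac{q_{e+1,i}}{q_{e,i}}\le\eta N\le\frac1{90}.$$
Using $1-\exp(-x)\le x$ and $\exp(1/7)<7/6$, we obtain
$$-q_{e,i}\,a_{e,i}\tilde\Lambda_{e,i}\le d_{e+1,i}\le\eta N\,q_{e+1,i},\qquad|d_{e+1,i}|\le\frac{q_{e+1,i}}6 .\tag{9}$$

### B.1 Proof of Lemma 10

We use induction on $t$. The induction hypothesis gives $\|\hat g_{t-1}\|_1\le K/\gamma$, so $\kappa\|\hat g_{t-1}\|_1\le\gamma$.

Let $t$ be in epoch $e$. If $e>1$, the hypothesis for the previous epoch gives $\langle q_{e-1},\hat\Lambda_{e-1}\rangle\le4N$. By (9), the positive entries of $d_e$ total at most $\eta N$, and its negative entries total at most $4\eta N$ in absolute value. Hence $3\|d_e\|_1\le\gamma$, which is also true for $e=1$.

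Admissibility gives $|x_{t,j}-q_{e,j}|\le3|d_{e,j}|$ for all $j$. Therefore
$$\sum_jz_{t,j}\le(1-3\gamma)(1+\gamma)+\gamma\le1-\gamma,$$
and (6) yields
$$\pi_{t,i}\ge\frac\gamma K+(1-3\gamma)\big(q_{e,i}-3|d_{e,i}|\big).\tag{10}$$
By (9) and $\gamma\le1/6$, the last term is at least $q_{e,i}/4$. Multiplying (10) by $1-\ell_{t,i}$ and summing over $i$ gives
$$\langle\pi_t,\mathbf 1-\ell_t\rangle\ge(1-3\gamma)\big(\langle q_e,\mathbf 1-\ell_t\rangle-\gamma\big)\ge\langle q_e,\mathbf 1-\ell_t\rangle-4\gamma.$$

After the last epoch, $x_t=(1-\chi_t)q_1+\chi_tq_M$ is nonnegative with sum at most one. So again $\sum_jz_{t,j}\le1-\gamma$ and $\pi_{t,i}\ge\gamma/K$. In every round, the entries of $\pi_t$ sum to one by (6). ∎

### B.2 Proof of Lemma 11

Let $u$ be the $i$-th unit vector. By Lemma 10 and the unbiasedness of $\hat\ell_t$,
$$\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\le2N+4\gamma T+\mathbb E\sum_{e=1}^M\langle q_e-u,\hat\Lambda_e-N\mathbf 1\rangle .\tag{11}$$
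Let $\mathcal B$ be the Bregman divergence of $q\mapsto\sum_j\psi(q_j)$. We split each inner product into three terms.

First, either $\lambda_e=N$ or $\langle q_{e+1}-u,\mathbf 1\rangle=0$. The three-point identity for $\mathcal B$ and (7) give
$$\langle q_{e+1}-u,\tilde\Lambda_e-N\mathbf 1\rangle=\langle q_{e+1}-u,\tilde\Lambda_e-\lambda_e\mathbf 1\rangle\le\mathcal B(u,q_e)-\mathcal B(u,q_{e+1}).$$
Second, by (9),
$$\langle q_e-q_{e+1},\tilde\Lambda_e-N\mathbf 1\rangle\le\sum_jq_{e,j}a_{e,j}\hat\Lambda_{e,j}^2+\eta N^2 .$$
Third, the inequality $(x-c)_+\le x^2/(4c)$ bounds the cost of clipping:
$$\langle q_e-u,\hat\Lambda_e-\tilde\Lambda_e\rangle\le\frac74\sum_jq_{e,j}a_{e,j}\hat\Lambda_{e,j}^2 .$$

Now condition on the history before epoch $e$. Under bandit feedback, Lemma 10 gives $\mathbb E\hat\ell_{t,j}^2\le4/q_{e,j}$. For rounds $t'<t$ of the epoch, $\mathbb E[\hat\ell_{t',j}\hat\ell_{t,j}]\le\mathbb E\hat\ell_{t',j}\le1$. Hence $\mathbb E\hat\Lambda_{e,j}^2\le N^2+4N/q_{e,j}$. Since $a_{e,j}\le\min\{\eta,\sqrt{q_{e,j}}/\beta\}$,
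$$\mathbb E\sum_jq_{e,j}a_{e,j}\hat\Lambda_{e,j}^2\le\eta N^2+\frac{4N\sqrt K}\beta .$$
Under full information, the left side is at most $\eta N^2$.

Direct calculation gives $\mathcal B(u,q_1)=(\ln K)/\eta+4\beta(\sqrt K-1)$. Using $MN\le T$ and $4\gamma T=60\eta NT$, the right side of (11) is at most
$$2N+\frac{\ln K}\eta+64\eta NT+\Big(4\beta\sqrt K+\frac{12T\sqrt K}\beta\Big).$$
The bracket equals $14\sqrt{KT}$ under bandit feedback and is absent under full information. The two middle terms total $16\sqrt{NT\ln K}$. Finally, $\eta N\le1/90$ implies $2N\le\sqrt{NT\ln K}$. ∎

## Appendix C Proofs of the extensions

In the trivial case, both proofs use the algorithm at the end of Section 5.2. We consider the non-trivial case.

*Proof of Theorem 12.* Take $L=\lceil5H\rceil$ and $N=2L$. For each pair $i,j$, we have $H(D_i\cup D_j)\le H$. Lemma 9 provides profiles that are neutral for $D_i\cup D_j$, all with the same $\chi$. Let $z^{ij}_t=z^{ji}_t$ be the vector $z_t$ computed from these profiles, using one common sequence of targets and rewards. Replace (6) by
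$$\pi_{t,i}=\frac1K+\frac1K\sum_j\big(z^{ij}_{t,i}-z^{ij}_{t,j}\big).$$
These numbers sum to one by antisymmetry.

The proof of (10) used only the bounds $|x_{t,j}-q_{e,j}|\le3|d_{e,j}|$, which hold for the profiles of every pair. They give $\sum_jz^{ij}_{t,j}\le1-\gamma$, and hence (10) again. After the last epoch, all the vectors $z_t^{ij}$ coincide. Lemmas 10 and 11 therefore remain valid.

Every profile that enters $\pi_{t,i}$ is neutral for $D_i$, and the bonus is unchanged. So (8) also remains valid. ∎

*Proof of Theorem 13.* Run Algorithm 2 with $N=\lceil\bar H\ln(4KT^4)\rceil$ and the admissible profiles $s^{(e)}_t=\mathbf 1[t>eN]$.

Reports from round $t$ onward affect $x_u$ only for $u\ge t+1+N$. Each $x_u$ is one of the targets, so $x_{u,i}-\frac1K\sum_jx_{u,j}\in[-1,1]$. Through these vectors, a deviation can gain at most
$$2T\bar\delta^N\le2T\exp(-N/\bar H)\le\frac1{2KT^3}.$$
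Through the bonus, it loses at least the amount in (8). Since $\kappa\ge1/(KT)$, this exceeds $1/(2KT^3)$ whenever $|r_{i,t}-b_{i,t}|>1/T$. This proves the first property.

For the second, Lemma 11 allows reports that depend on earlier draws. Apply it to the expert with the best beliefs. That expert's cumulative reported loss exceeds its cumulative belief loss by at most $2$, which gives the stated bound. ∎
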